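# Zero-Delay Relaying in Non-Degenerate Interference Relay Channels: Transmission Rates and the Irrationality Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the zero-delay amplify-and-forward protocol of Djeumou, Belmega and Lasaulce can be improved in the two-user Gaussian interference relay channel, for non-degenerate gains and transmit powers of the same order $P$. That protocol has sum-rate at most $\log P+O(1)$. No relay, even a non-causal one, exceeds the pentagon $R_1,R_2\le\log P$, $R_1+R_2\le\frac32\log P$ by more than a constant. We determine the gap between the capacity region and this pentagon at every $P$, up to an absolute factor and an additive constant. It is governed by the rational approximations of two ratios of channel gains, and a memoryless relay with single-user decoding attains its order. For a fixed channel, the gap is bounded if and only if neither ratio is rational or a Liouville number, and its limit superior then has the order of the larger irrationality exponent. When one user keeps its full degree of freedom, the other can obtain half a degree of freedom if its ratio is not rational, and none if it is. The lower bound on the gap concerns the corners of the pentagon, not the sum capacity.

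## I. INTRODUCTION

In an interference relay channel (IRC) [2], two interfering links share one relay. The authors of [1] derived rates for three relaying protocols, and optimized the gain of the zero-delay scalar amplify-and-forward (ZDSAF) protocol. A fixed gain generally cancels at most one of the two cross links, so this protocol offers a single degree of freedom (DoF). Their other two protocols are strictly causal, and such relays bring no additional DoF to generic fully connected networks [3]. We ask what can be achieved when the amplifier is replaced by an arbitrary function.

Amplification is optimal in some strong interference regimes [4]. In general it is not: Lee and Jafar [5] achieved $3/2$ DoF for almost all real gains by aligned interference neutralization. Liu, Tuninetti and Chung [6] obtained the DoF pentagon $d_i\le1$, $d_1+d_2\le3/2$ for generic complex gains, and proved it optimal among memoryless linear relays. These DoF results leave an unspecified $o(\log P)$ term and an unspecified set of exceptional gains.

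In other networks, such exceptions are known to be arithmetic. Interference channels with at least three users lose DoF at rational gains [7], a phenomenon studied with multi-layer constellations in [8] and with entropy inequalities in [9][10]. Constant-gap approximations of the X channel [11] and of the symmetric interference channel [12] hold outside an outage set that depends on the signal-to-noise ratio. They do not characterize the fixed gains for which the gap stays bounded.

For non-degenerate IRCs with comparable powers (Sec. II), our contribution has three parts: 1) we give a memoryless protocol whose gap to the pentagon is at most $5\Lambda+O(1)$, for an explicit function $\Lambda$ of the gains and of $P$ (Sec. III); 2) we prove an outer bound for each nonzero rational number, valid for all relays, and these bounds force a gap of at least $\Lambda/144-O(1)$ (Sec. IV); 3) we deduce exactly which channels have a bounded gap, and show that a corner of the pentagon collapses at rational ratios (Sec. V). We leave open whether the sum capacity alone can have an unbounded gap.

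## II. SYSTEM MODEL AND MAIN NOTATIONS

As in [1], source $\mathcal S_i$ sends a private message $W_i$ to destination $\mathcal D_i$ with the help of a full-duplex relay:

$$\begin{cases}Y_1=h_{11}X_1+h_{21}X_2+h_{r1}X_r+Z_1\\ Y_2=h_{12}X_1+h_{22}X_2+h_{r2}X_r+Z_2\\ Y_r=h_{1r}X_1+h_{2r}X_2+Z_r.\end{cases}\tag{1}$$

The complex gains are fixed and known to all nodes. The noises are independent, white and circularly symmetric Gaussian, with variances $N_1,N_2,N_r$. The average powers are at most $P_1,P_2,P_r$. For $i,j\in\{1,2\}$, put

$$t_{ij}=\frac{h_{ij}}{h_{ir}h_{rj}},\qquad \tau=t_{12}-t_{21},\qquad \theta_1=\frac{t_{12}-t_{11}}{\tau},\qquad\theta_2=\frac{t_{22}-t_{21}}{\tau}.$$

Thus $-t_{ij}$ is the amplification gain that cancels the link $\mathcal S_i\to\mathcal D_j$.

*Standing assumption.* For some $\kappa\ge1$ and $P\ge1$, we have $|t_{12}|,|t_{21}|\le\kappa$, and the numbers

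$$|h_{ir}|,\ |h_{ri}|,\ |\tau|,\ |\theta_i|,\ |\theta_i-1|,\ N_i,\ N_r,\ P_i/P,\ P_r/P\qquad(i=1,2)$$

lie in $[1/\kappa,\kappa]$. Constants in $O(\cdot)$ depend only on $\kappa$.

By a *fixed channel* we mean that $P$ grows while the gains, noise variances and power ratios stay fixed. The assumption then says that the channel is non-degenerate: the relay links are nonzero, $t_{12}\ne t_{21}$, and $t_{11},t_{22}\notin\{t_{12},t_{21}\}$.

*Rate regions.* We compare two regions $\mathcal C_0\subseteq\mathcal C_\infty$. The region $\mathcal C_0$ is achieved by memoryless zero-delay relays $X_r=f(Y_r)$ with single-user decoding, that is, by $R_i\le I(X_i;Y_i)$ for independent inputs, together with time sharing. The region $\mathcal C_\infty$ is the capacity region when the block $X_r^n$ may be any function of the whole block $Y_r^n$. The capacity region with a causal zero-delay relay lies between them.

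*Specific notations.* Logarithms are in base 2, $C(x)=\log(1+x)$, $x^+=\max(x,0)$ and $L=\log P$. The height of a reduced fraction $s=p/q$, $q\ge1$, is $\mathrm{ht}(s)=\max(|p|,q)$. We define

$$\lambda(\theta,P)=\sup_{s\in\mathbb Q}\frac{\left[\frac12L-C\left(P|\theta-s|^2\right)\right]^+}{\log(2\,\mathrm{ht}(s))},\qquad \Lambda=\max_{i\in\{1,2\}}\lambda(\theta_i,P).\tag{2}$$

*An equivalent channel.* Let $\tilde X_i=h_{ir}X_i$, $V=(X_r+t_{12}Y_r)/\tau$ and $U=Y_r-V$. Choosing $X_r$ amounts to splitting $Y_r$ into $U+V$. With $\tilde Y_1=-Y_1/(\tau h_{r1})$ and $\tilde Y_2=Y_2/(\tau h_{r2})$, Eq. (1) becomes

$$\tilde Y_1=(\theta_1-1)\tilde X_1+U+\tilde Z_1,\qquad \tilde Y_2=(\theta_2-1)\tilde X_2+V+\tilde Z_2,\qquad U+V=\tilde X_1+\tilde X_2+Z_r.\tag{3}$$

Here $\tilde Z_1=(t_{21}Z_r-Z_1/h_{r1})/\tau$ and $\tilde Z_2=(Z_2/h_{r2}-t_{12}Z_r)/\tau$ have variances $O(1)$. Exchanging the users exchanges $U$ with $V$ and $\theta_1$ with $\theta_2$, so every statement below has a symmetric version.

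## III. TRANSMISSION RATES FOR A ZERO-DELAY QUANTIZING RELAY

With ZDSAF, $X_r=a_rY_r$ and the power constraint gives $a_r=O(1)$. One of $|a_r+t_{12}|$ and $|a_r+t_{21}|$ is at least $|\tau|/2$. Hence one of the two rates in [1, Theorem 3.1] is $O(1)$, and their sum is at most $L+O(1)$ for every admissible gain.

We add a scalar quantizer $Q$ to the amplifier:

$$X_r=-t_{12}Y_r+\tau Q(Y_r).$$

Both sources send points of a common constellation $\mathcal K$, and $\mathcal S_1$ superposes a weaker signal. The quantizer finds the sum of the two points. The relay then cancels $\mathcal S_2$ at $\mathcal D_1$ and the weak signal at $\mathcal D_2$. This is the neutralization principle of [5]. The new ingredient is the choice of $\mathcal K$.

*Theorem 3.1 (Rates with a memoryless relay):* Under the standing assumption, $\mathcal C_0$ contains a pair with

$$R_1\ge L-5\lambda(\theta_2,P)-O(1),\qquad R_2\ge\tfrac12L-5\lambda(\theta_2,P)-O(1).$$

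The proof is in Appendix A. The constellation has several layers, as in [8], but their generators are drawn at random. About $\lambda(\theta_2,P)$ layers suffice, and each costs at most five bits.

## IV. TRANSMISSION RATES FOR ARBITRARY RELAYS

The next theorem shows that a loss of this order cannot be avoided by memory, look-ahead or multiuser decoding.

*Theorem 4.1 (Outer bounds):* Under the standing assumption, every $(R_1,R_2)\in\mathcal C_\infty$ satisfies

$$R_1,R_2\le L+O(1),\qquad R_1+R_2\le\tfrac32L+O(1).\tag{4}$$

For every nonzero rational $s$, with $c_s=5+12\log\mathrm{ht}(s)$, it also satisfies

$$R_2\le C\left(P|\theta_2-s|^2\right)+8(L-R_1)+c_s(11L-10R_1-2R_2)+O(c_s).\tag{5}$$

If $\theta_2=s$, then for every integer $m\ge1$,

$$R_2\le2\cdot4^m(L-R_1)+\frac{c_sL}{m}+O(4^m+c_s).\tag{6}$$

The proof is in Appendices B and C. Bound (4) is a short preliminary step, and the substance lies in (5) and (6).

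The idea is as follows. Destination $\mathcal D_2$ observes $\theta_2\tilde X_2+A$ plus noise, where $A=\tilde X_1-U$. When $R_1$ is close to $L$, the signal of $\mathcal S_1$ nearly fills the relay's observation. This forces $\tilde X_2+A$ to have hardly more entropy than $A$. The same must then hold for $s\tilde X_2+A$ when $s$ has small height, which leaves little rate for user 2.

## V. THE GAP TO THE PENTAGON

Let $\mathcal P=\{(R_1,R_2)\in[0,L]^2:R_1+R_2\le\frac32L\}$. Define $G_0$ as the smallest $G\ge0$ such that $((R_1-G)^+,(R_2-G)^+)\in\mathcal C_0$ for all $(R_1,R_2)\in\mathcal P$. Define $G_\infty$ in the same way from $\mathcal C_\infty$.

### A. The general case

*Theorem 5.1 (Order of the gap):* Under the standing assumption,

$$\frac{\Lambda}{144}-O(1)\ \le\ G_\infty\ \le\ G_0\ \le\ 5\Lambda+O(1).$$

*Proof:* The upper bound follows by time sharing between Theorem 3.1 and its symmetric version.

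For the lower bound we may assume $G_\infty\le L/2$, since $\Lambda\le L/2$. Apply (5) to the pair $(L-G_\infty,\frac12L-G_\infty)$:

$$\tfrac12L-C\left(P|\theta_2-s|^2\right)\le(9+12c_s)G_\infty+O(c_s)\le\left(144\,G_\infty+O(1)\right)\log(2\,\mathrm{ht}(s)).$$

The remaining term $s=0$ in (2) is $O(1)$, because $|\theta_2|\ge1/\kappa$. Thus $\lambda(\theta_2,P)\le144\,G_\infty+O(1)$, and likewise for $\theta_1$. ∎

The irrationality exponent of a real irrational $\theta$ is

$$\mu(\theta)=\limsup_{\mathrm{ht}(s)\to\infty}\frac{\log(1/|\theta-s|)}{\log\mathrm{ht}(s)}.$$

It equals 2 for almost every real number, and $\theta$ is a Liouville number when it is infinite. We set $\mu(\theta)=0$ for non-real $\theta$.

*Corollary 5.2:* Consider a fixed non-degenerate channel, and let $G$ be $G_0$ or $G_\infty$.

1) If neither $\theta_1$ nor $\theta_2$ is rational, then $G=o(L)$ and, with $\mu=\max_i\mu(\theta_i)$,
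$$\frac{\mu}{144}-O(1)\le\limsup_{P\to\infty}G\le5\mu+O(1).$$

2) Otherwise, let $T$ be the least height of a rational $\theta_i$. Then, for large $P$,
$$\frac{L}{288\log(2T)}-O(1)\le G\le\frac{5L}{2\log(2T)}+O(1).$$

In particular, $G$ is bounded if and only if neither ratio is rational or a Liouville number.

*Proof:* For $s\ne\theta$, the term indexed by $s$ in (2) vanishes for large $P$. Since $1+x^2\ge2x$, it never exceeds

$$\frac{\left[\log\left(1/(2|\theta-s|)\right)\right]^+}{\log(2\,\mathrm{ht}(s))},\tag{7}$$

and it takes this value at $P=|\theta-s|^{-2}$.

Let $\theta\notin\mathbb Q$. For any $T_0$, only heights above $T_0$ contribute once $P$ is large. This gives $\lambda(\theta,P)=o(L)$ and, together with (7), $\limsup_P\lambda(\theta,P)=\mu(\theta)$.

Let $\theta\in\mathbb Q$. Then $|\theta-s|\ge1/(\mathrm{ht}(\theta)\,\mathrm{ht}(s))$, so (7) is bounded over $s\ne\theta$. Hence $\lambda(\theta,P)=L/(2\log(2\,\mathrm{ht}(\theta)))$ for large $P$. Theorem 5.1 now gives both parts. ∎

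Large gaps are also rare at each finite $P$. If $\lambda(\theta,P)>6$, then $|\theta-s|<P^{-1/4}(2\,\mathrm{ht}(s))^{-3}$ for some $s$. At most $4T$ rationals have height $T$, so the real $\theta$ with this property have measure at most $2P^{-1/4}$.

### B. The case of rational ratios

For a fixed channel, a DoF pair $(d_1,d_2)$ is achievable if there are achievable rates with $\liminf_P R_i/L\ge d_i$. When $\theta_2\notin\mathbb Q$, the pair $(1,\frac12)$ is achievable by Theorem 3.1. When $\theta_2$ is rational, the whole edge below this corner is lost, however large the height may be.

*Theorem 5.3 (DoF at rational ratios):* Consider a fixed non-degenerate channel with $\theta_2=p/q$ in lowest terms, and let $0<\epsilon<1$.

1) For any relay, if $(1-\epsilon,d_2)$ is achievable, then
$$d_2\le\frac{48\log(2\,\mathrm{ht}(\theta_2))}{\log(1/\epsilon)}.$$
In particular, $d_1=1$ forces $d_2=0$.

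2) If $q\ge2$, the pair $\left(1-\epsilon,\ \dfrac{\log q}{\log(2q^2/\epsilon)}\right)$ is achievable in $\mathcal C_0$.

3) If $\theta_1$ is also rational, and both heights are at least $M^2$ for an integer $M\ge3$, then a pair with $d_1+d_2\ge\frac32-\frac1M$ is achievable in $\mathcal C_0$.

The proof is in Appendix D. For non-integer rational $\theta_2$, parts 1) and 2) show that the best $d_2$ has exact order $1/\log(1/\epsilon)$ as $\epsilon\to0$. Part 3) explains why the gap is decided at the corners. If both ratios have a large height $T$, the corners lose $\Theta(1/\log T)$ DoF while the sum loses only $O(T^{-1/2})$.

### C. An example

Take unit relay links, $h_{21}=1$, $h_{12}=2$ and $h_{11}=\sqrt2$, so that $\theta_1=2-\sqrt2$ and $\theta_2=h_{22}-1$.

- For $h_{22}=\sqrt2$, the quantizing relay achieves the capacity region within a constant. It gains at least $\frac12L-O(1)$ in sum-rate over the optimized ZDSAF protocol.
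- For $h_{22}=1+\sum_{n\ge1}10^{-n!}$, the DoF region is still the pentagon, but no relay has a bounded gap to $\mathcal P$.
- For $h_{22}=3/2$, user 2 obtains no DoF whenever user 1 obtains a full one.

## VI. CONCLUSION

For non-degenerate IRCs with comparable powers, adding a scalar quantizer to the amplifier of [1] minimizes the gap to the pentagon among all relays, up to an absolute factor and an additive constant. That gap is determined by how well two ratios of gains can be approximated by rationals. Our lower bound on it is proved at the corners. It does not decide whether the sum DoF is strictly below $3/2$ when both ratios are rational, although Theorem 5.3 shows that any such loss is polynomially small in the smaller height.

## APPENDIX A
### ACHIEVABILITY PROOF OF THEOREM 3.1

*Lemma A.1:* Let $\theta\in\mathbb C$, $P\ge1$ and $k=\lceil\lambda(\theta,P)\rceil+4$. There is a finite set $\mathcal K\ni0$ in the disc $|z|\le\sqrt P$, with $|\mathcal K|\ge32^{-k}\sqrt P$, such that:

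a) distinct points of $\mathcal K+\mathcal K$ are at least $P^{1/4}$ apart;

b) the points $v+\theta v'$, for distinct pairs $(v,v')\in\mathcal K^2$, are at least 1 apart.

*Proof:* Let $M=\lfloor P^{1/(2k)}/32\rfloor$, so that $M^k\le32^{-k}\sqrt P\le(M+1)^k$. If $M=0$, take $\mathcal K=\{0\}$. Otherwise draw independent $\omega_1,\dots,\omega_k\sim\mathcal{CN}(0,\sigma^2)$ with $\sigma=\sqrt P/(3kM)$, and put

$$\mathcal K=\Big\{\sum_l\omega_lz_l:\ z\in\{0,\dots,M\}^k\Big\}.$$

By Markov's inequality, $\mathcal K$ leaves the disc with probability at most $1/3$.

Let $\|\cdot\|$ be the maximum norm. For nonzero $\xi\in\mathbb C^k$, $\rho>0$ and real $J\ge1$,

$$\Pr\Big[\Big|\sum_l\omega_l\xi_l\Big|<\rho\Big]\le\frac{\rho^2}{\sigma^2\|\xi\|^2},\qquad\sum_{z\in\mathbb Z^k,\ 0<\|z\|\le J}\|z\|^{-2}\le k3^kJ^{k-2}.\tag{8}$$

The second bound holds because at most $2k(3m)^{k-1}$ integer vectors have norm $m$.

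*Property a).* By (8), the probability that $|\sum_l\omega_lz_l|<P^{1/4}$ for some integer vector with $0<\|z\|\le2M$ is at most

$$\sqrt P\,\sigma^{-2}k3^k(2M)^{k-2}\le\tfrac94k^3(3/16)^k<0.18.$$

Outside this event, a) holds and $|\mathcal K|=(M+1)^k$.

*Property b).* It fails with probability at most $\sigma^{-2}\sum\|\xi\|^{-2}$, where $\xi=z+\theta z'$ and the sum is over integer pairs $(z,z')\ne0$ with $\|z\|,\|z'\|\le M$.

For $\rho\ge1$, at most $(9M\rho)^k$ pairs have $\|\xi\|<\rho$: there are at most $3M$ choices for each $z'_l$, and then at most $3\rho$ for $z_l$. We bound the sum over three ranges.

- The range $\|\xi\|\ge M$ contributes at most $(3M)^{2k}/M^2$.
- The range $1\le\|\xi\|<M$, split dyadically, contributes at most $\sum_{1\le2^i<M}(9M2^{i+1})^k4^{-i}\le2\cdot18^kM^{2k-2}$.
- The range $1/(2M)\le\|\xi\|<1$ contributes at most $4M^2(9M)^k$.

As $k\ge4$, the total is at most $3\cdot18^kM^{2k-2}$. Multiplying by $\sigma^{-2}$ gives at most $27k^2(18/1024)^k<0.01$.

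There remains the range $\|\xi\|<1/(2M)$, which we may assume nonempty. Suppose integer pairs $(x,y),(x',y')\in[-M,M]^2$ satisfy $|x+\theta y|,|x'+\theta y'|<1/(2M)$. Then

$$|xy'-x'y|=|(x+\theta y)y'-(x'+\theta y')y|<1,$$

so they are collinear. All such pairs are therefore multiples of one primitive pair $(-p,q)$, with $q\ge1$ and $T=\mathrm{ht}(p/q)\le M$. In this range we thus have $\xi=(q\theta-p)w$ for an integer vector $w$ with $0<\|w\|\le M/T$, and $w$ determines $(z,z')$.

Write $\lambda=\lambda(\theta,P)$. By (2),

$$1+P|\theta-p/q|^2\ge\sqrt P\,(2T)^{-\lambda}\ge(32M)^k(2M)^{-\lambda}\ge2.$$

Hence $|q\theta-p|^{-2}\le2\sqrt P\,(2T)^\lambda$. Using (8) and $\lambda\le k-4$, this range adds at most

$$\sigma^{-2}\,k3^k(M/T)^{k-2}\cdot2\sqrt P\,(2T)^\lambda\le\tfrac98k^3(3/16)^k<0.09$$

to the failure probability. The failure probabilities sum to less than 1, which proves the lemma. ∎

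**Encoding.** We may assume that $P$ exceeds a constant depending on $\kappa$, since the theorem is otherwise trivial. Take $\mathcal K$ from Lemma A.1 with $\theta=\theta_2$.

Let $V_1,V_2,B$ be independent. The variables $V_i$ are uniform on $\mathcal K$. The variable $B$ is uniform on the Gaussian integers whose real and imaginary parts lie in $[0,bP^{1/4}]$, where $b=b(\kappa)>0$ is small enough that

$$|B|\le\tfrac14P^{1/4},\qquad|\theta_1B|\le\tfrac14|\theta_1-1|P^{1/4}.$$

The codebooks are drawn i.i.d. from $\tilde X_1=c(V_1+B)$ and $\tilde X_2=cV_2$. The relay takes for $V=Q(Y_r)$ the point of $c(\mathcal K+\mathcal K)$ nearest to $Y_r$. A small enough $c=c(\kappa)>0$ meets all three power constraints.

**Decoding.** The event $E=\{|Z_r|\ge cP^{1/4}/4\}$ has probability $O(P^{-1/2})$. Outside $E$, property a) gives $V=c(V_1+V_2)$, and (3) becomes

$$\tilde Y_1=c\left((\theta_1-1)V_1+\theta_1B\right)+(Z_r+\tilde Z_1),\qquad\tilde Y_2=c(V_1+\theta_2V_2)+\tilde Z_2.$$

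The noiseless points are at least $c/(2\kappa)$ apart at $\mathcal D_1$, by a) and the choice of $b$. They are at least $c$ apart at $\mathcal D_2$, by b).

To bound $H(\tilde X_i|\tilde Y_i)$, reveal the indicator of $E$ and the integer parts of the two components of the displayed noise. These have entropy $O(1)$. Outside $E$, they confine the noiseless point to a unit square, which contains $O(1)$ candidates. Therefore

$$H(\tilde X_i|\tilde Y_i)\le O(1)+\Pr[E]\,(L+O(1))=O(1).$$

It follows that $I(X_1;Y_1)\ge\log|\mathcal K|+\frac12L-O(1)$ and $I(X_2;Y_2)\ge\log|\mathcal K|-O(1)$. Finally, $\log|\mathcal K|\ge\frac12L-5\lambda(\theta_2,P)-25$. ∎

## APPENDIX B
### TWO ENTROPY INEQUALITIES

All variables in this appendix take values in some $\mathbb Z^d$ and have finite entropy. We use the entropic Ruzsa triangle inequality [15]: for independent $F_1,F_2,F_3$,

$$H(F_1-F_3)\le H(F_1-F_2)+H(F_2-F_3)-H(F_2).$$

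Inequalities of the following type are known [9][13] and go back to Bukh [14]. We include a proof to fix the constants.

*Lemma B.1:* Let $K,K'$ be i.i.d. and let $\delta=H(K+K')-H(K)$. For nonzero integers $p,q$,

$$H(pK+qK')\le H(K)+(4+6\log|pq|)\,\delta.$$

*Proof:* For nonzero integers $a,b$, put $D(a,b)=H(aK-bK')-H(K)$. This function is symmetric, is invariant under a common scaling of $a$ and $b$, and satisfies the triangle inequality. Also $D(1,-1)=\delta$. With a third independent copy $K''$ and $a\ge1$,

$$\begin{aligned}D(a+1,-1)&\le H((a+1)K+K'+K'')-H(K)\\&=\delta+I\big(K;(aK+K')+(K+K'')\big)\\&\le\delta+I(K;aK+K')+I(K;K+K'')=D(a,-1)+2\delta.\end{aligned}$$

Hence $D(2,1)\le D(2,-1)+\delta\le4\delta$, and so $D(2a,-1)\le D(a,-1)+4\delta$. Induction on the binary expansion gives $D(a,-1)\le(1+6\log a)\delta$ for $a\ge1$. Changing the sign of $a$ costs at most $D(-a,a)=\delta$. We conclude with $D(p,-q)\le D(p,-1)+D(-q,-1)$. ∎

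The next lemma allows dependent variables of very different entropies. Tao [13] obtained a logarithmic dependence on the height for dependent variables of comparable entropies. Inequality (9) is a dependent form of the Kaimanovich–Vershik–Madiman inequality; see [17] for a related form.

*Lemma B.2:* Let $\iota=I(X;A)$ and $e=H(X+A)-H(A)$. Let $X,X^{(1)},X^{(2)},\dots$ be conditionally i.i.d. given $A$. Put $\Sigma_j=X^{(1)}+\dots+X^{(j)}$ and $\eta_j=H(\Sigma_j|A)$. For $j\ge1$ and nonzero integers $p,q$,

$$H(A+\Sigma_j)\le H(A)+je+\left(\tfrac{j(j+1)}2-1\right)\iota,\tag{9}$$

$$H(pX+qA)\le H(A+\Sigma_j)+(3j+1)\iota+(5+6\log|pq|)(\eta_{2j}-\eta_j).\tag{10}$$

*Proof:* By conditional independence, $\eta_j$ is nondecreasing, and any $j$ of the copies have mutual information at most $j\iota$ with $A$.

Each of the pairs $(A+\Sigma_j,X^{(j+1)})$ and $(A+X^{(j+1)},\Sigma_j)$ determines $A+\Sigma_{j+1}$. Together they determine $(A,\Sigma_j,X^{(j+1)})$, whose entropy is $H(A)+\eta_j+\eta_1$. Submodularity gives

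$$H(A+\Sigma_{j+1})+H(A)+\eta_j+\eta_1\le\big[H(A+\Sigma_j)+\eta_1+\iota\big]+\big[H(A)+e+\eta_j+j\iota\big].$$

Thus $H(A+\Sigma_{j+1})\le H(A+\Sigma_j)+e+(j+1)\iota$, and (9) follows by induction.

For (10), put $K=\Sigma_j$, $K'=\Sigma_{2j}-\Sigma_j$ and $F=p(X+K)+q(A+K')$. Since $I(X,A;K,K')\le2j\iota$,

$$H(pX+qA)\le H(F|K,K')+2j\iota\le H(F|X,A)+I(X,A;F)+2j\iota.$$

Lemma B.1, applied conditionally on $A$, gives

$$H(F|X,A)=H(pK+qK'|A)\le\eta_j+(4+6\log|pq|)(\eta_{2j}-\eta_j).$$

By data processing,

$$I(X,A;F)\le I(X,A;X+K,A+K')\le H(X+K)+H(A+K')-2\eta_j.$$

Finally, $H(X+K)\le\eta_{2j}+(j+1)\iota$ and $H(A+K')=H(A+\Sigma_j)$. Combining these bounds gives (10). ∎

## APPENDIX C
### PROOF OF THEOREM 4.1

Consider a sequence of codes with rates $(R_1,R_2)$ and vanishing error probability, and take the block length $n$ large. Signals are now blocks, and all entropies and mutual informations are divided by $n$. Write $W=(W_1,W_2)$.

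**Quantization.** Floors apply to each real and imaginary component. Write $F\approx F'$ if $\mathbb E\|F-F'\|_2^2=O(n)$. We use three facts.

(Q1) If $\mathbb E\|F\|_2^2\le nx$, then $H(\lfloor F\rfloor)\le C(x)+O(1)$. To see this, add to $\lfloor F\rfloor$ an independent vector uniform on the unit cube and use the Gaussian bound on differential entropy.

(Q2) If $F\approx F'$ and $F'$ is a function of a random variable $\Omega$, then $H(\lfloor F\rfloor\,|\,\Omega)=O(1)$. This is (Q1) applied to $\lfloor F\rfloor-\lfloor F'\rfloor$.

(Q3) With $y_i=\lfloor\tilde Y_i\rfloor$, we have $I(W_i;\tilde Y_i)\le I(W_i;y_i)+O(1)$. Indeed, the difference is at most

$$I(W,Z_r;\tilde Y_i|y_i)=h(\tilde Y_i|y_i)-h(\tilde Y_i|W,Z_r)+H(y_i|W,Z_r).$$

The first term is at most 0. Given $(W,Z_r)$, only the noise $Z_i/(\tau h_{ri})$ remains, so the other two terms are $O(1)$.

Define the Gaussian-integer vectors

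$$x_i=\lfloor\tilde X_i\rfloor,\qquad u=\lfloor U\rfloor,\qquad a=x_1-u,\qquad v=x_2+a.$$

By (3), $v\approx V$, $y_1\approx\theta_1x_1-a$ and $y_2\approx\theta_2x_2+a$.

**Three basic bounds.** By (Q2), $H(a|W_i)\le H(y_i|W_i)+O(1)$. Fano's inequality, (Q3) and (Q1) then give

$$R_i\le H(y_i)-H(a|W_i)+O(1),\qquad H(y_i)\le L+O(1).\tag{11}$$

Given the other message, $Y_i$ is a function of $(\tilde X_i+Z_r,\ t_{ii}\tilde X_i+Z_i/h_{ri})$. Given $x_i$, this pair carries $O(1)$ information about $W_i$, because $\tilde X_i-x_i$ has power at most 2. Hence

$$R_i\le H(x_i)+O(1).\tag{12}$$

Since $U$ and $V$ are functions of $Y_r$, (Q2) gives $I(W;u,v)\le I(W;Y_r)+O(1)\le L+O(1)$. Therefore

$$H(u,v)\le L+H(a|W)+O(1).\tag{13}$$

**Proof of (4).** The individual bounds follow from (11). The vectors $x_1,x_2$ are independent and are determined by $(u,v,a)$, so (12) and (13) give

$$R_1+R_2\le L+H(a)+H(a|W)+O(1).$$

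The messages are independent, so $H(a)+H(a|W)\le H(a|W_1)+H(a|W_2)$. By (11), this is at most $2L-R_1-R_2+O(1)$, which proves (4).

**The constraint imposed by user 1.** Put $g=L-R_1+c_0$. By (11)–(13), the constant $c_0=O(1)$ can be chosen so that

$$H(a|W_1)\le g,\qquad H(u,a)\ge H(x_1)\ge L-g,\qquad H(u,v)\le L+g.$$

Then $I(W_2;W_1,a)=I(W_2;a|W_1)\le g$. Consequently each of $I(W_2;a)$, $I(x_2;a)$ and $I(x_1;x_2|a)$ is at most $g$. Moreover,

$$I(u;v)\le I(u;a,x_2)=I(u;a)+I(x_1;x_2|a)\le I(u;a)+g.$$

It follows that

$$H(x_2+a)-H(a)=H(u,v)-H(u,a)+I(u;v)-I(u;a)\le3g.\tag{14}$$

**The rate of user 2.** From (11) and $I(W_2;a)\le g$,

$$R_2\le H(y_2)-H(a)+g+O(1),\qquad H(a)\le L-R_2+g+O(1).\tag{15}$$

Let $s=p/q\ne0$. We have $y_2\approx(px_2+qa)/q+\lfloor(\theta_2-s)x_2\rfloor$, uniformly in $s$. By (Q1) and (Q2),

$$H(y_2)\le H(px_2+qa)+C\left(P|\theta_2-s|^2\right)+O(1).$$

Apply Lemma B.2 to $(X,A)=(x_2,a)$. Here $\iota\le g$, and $e\le3g$ by (14). Substituting (9) and (10) into (15) gives $g$ the coefficient $1+6j+j(j+1)/2\le8j^2$. Also $5+6\log|pq|\le c_s$. Thus, for every $j\ge1$,

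$$R_2\le C\left(P|\theta_2-s|^2\right)+8j^2g+c_s(\eta_{2j}-\eta_j)+O(1).\tag{16}$$

**Proof of (5).** By (9) and (15),

$$\eta_2\le H(a+\Sigma_2)\le H(a)+8g\le L-R_2+9g+O(1).$$

By (12), $\eta_1=H(x_2)-\iota\ge R_2-g-O(1)$. Hence $\eta_2-\eta_1\le11L-10R_1-2R_2+O(1)$, and (16) with $j=1$ gives (5).

**Proof of (6).** We use a dyadic pigeonhole argument, as in the asymmetric Balog–Szemerédi–Gowers theorem [16]. The vector $\Sigma_{2^m}$ has power $O(4^mP)$, so $\eta_{2^m}\le L+2m+O(1)$ by (Q1). Some $j\in\{1,2,4,\dots,2^{m-1}\}$ therefore has $\eta_{2j}-\eta_j\le L/m+O(1)$. Using this $j$ in (16) gives (6). ∎

## APPENDIX D
### PROOF OF THEOREM 5.3

**Part 1).** Dividing (6) by $L$ gives $d_2\le2\cdot4^m\epsilon+c_s/m$, with $s=\theta_2$. Take $m=\lceil\frac14\log(1/\epsilon)\rceil$. Since $\sqrt\epsilon\,\log(1/\epsilon)\le2$,

$$d_2\le8\sqrt\epsilon+\frac{4c_s}{\log(1/\epsilon)}\le\frac{36+48\log\mathrm{ht}(s)}{\log(1/\epsilon)},$$

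which implies the claim. If $d_1=1$, this holds for every $\epsilon$, so $d_2=0$.

**A common scheme for parts 2) and 3).** Write $[m]=\{0,\dots,m-1\}$. Let $\alpha_1,\alpha_2,\beta_1,\beta_2$ be positive integers, not all 1. Assume that $(x,y)\mapsto\theta_1x+y$ is injective on $[\alpha_1]\times[\alpha_2]$, and that $(x,y)\mapsto x+\theta_2y$ is injective on $[\beta_1]\times[\beta_2]$. Put

$$\Delta=\max\{(\alpha_1+\alpha_2-1)(\beta_1+\beta_2-1),\ \alpha_1\alpha_2\beta_1,\ \alpha_2\beta_1\beta_2\}.$$

We claim that the pair $d_i=\log(\alpha_i\beta_i)/\log\Delta$ is achievable in $\mathcal C_0$.

Let $k=\lfloor(L-2\sqrt L)/\log\Delta\rfloor$. Draw $2k$ independent generators $\omega_l,\omega'_l\sim\mathcal{CN}(0,\sigma^2)$ with $\sigma^2=P2^{-\sqrt L}$. Source $i$ uses $\tilde X_i=U_i+V_i$, where

$$U_i=\sum_{l=1}^k\omega_la_{il},\qquad V_i=\sum_{l=1}^k\omega'_lb_{il},$$

and the digits $a_{il}\in[\alpha_i]$, $b_{il}\in[\beta_i]$ are independent and uniform. The relay detects the digit sums by minimum distance, and takes for $V$ its estimate of $V_1+V_2$. When it is correct, the noiseless outputs in (3) are

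$$\theta_1U_1+U_2+(\theta_1-1)V_1\qquad\text{and}\qquad V_1+\theta_2V_2+(\theta_2-1)U_2.$$

The relay and the two destinations each face at most $\Delta^k$ hypotheses. By injectivity and $\theta_i\ne1$, two distinct hypotheses differ by a complex Gaussian variable of variance at least $\gamma\sigma^2$, where $\gamma>0$ does not depend on $P$. The probability that another hypothesis lies within distance $L$ of the true one is therefore at most $\Delta^kL^2/(\gamma\sigma^2)$, which tends to 0.

We also have $\mathbb E\sum_l(|\omega_l|+|\omega'_l|)=o(\sqrt P)$. By Markov's inequality, the generators can be fixed so that the power constraints hold and all three detection error probabilities tend to 0. Fano's inequality then gives $I(X_i;Y_i)\ge(1-o(1))\,k\log(\alpha_i\beta_i)-1$, which proves the claim.

**Part 2).** Take $(\alpha_1,\alpha_2,\beta_1,\beta_2)=(q,1,M,q)$ with $M=\lceil q/\epsilon\rceil$. Injectivity holds because $\theta_1\ne0$ and $\gcd(p,q)=1$. Here $\Delta=q(M+q-1)$ lies between 4 and $2q^2/\epsilon$. Thus

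$$1-d_1=\frac{\ln(1+(q-1)/M)}{\ln\Delta}\le\epsilon,\qquad d_2\ge\frac{\log q}{\log(2q^2/\epsilon)}.$$

**Part 3).** Take $\alpha_1=\beta_2=M^2$ and $\alpha_2=\beta_1=M$. A failure of injectivity would express some $\theta_i$ as a fraction of height less than $M^2$, which is excluded. Here $\Delta=(M^2+M-1)^2$, so

$$d_1+d_2=\frac{3\ln M}{\ln(M^2+M-1)}\ge\frac{3\ln M}{2\ln M+1/M}\ge\frac32-\frac1M.\qquad∎$$
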